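# Approximability of Two-level Threshold Logic Minimization and Learning of Two Thresholds with Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

An OR-of-thresholds formula is a DNF formula whose terms are replaced by linear threshold gates. We ask how well the smallest such formula can be approximated from a truth table of length $N=2^d$. The greedy algorithm achieves ratio $O(\log N)$, but it has to choose among $N^{\Theta(\log N)}$ gates. We achieve ratio $O(N^\epsilon)$ in time $N^{O(\log(1/\epsilon))}$ for every fixed $\epsilon$, and ratio $\ln N+2$ in randomized time $N^{O(\log\log N)}$.

Two reductions limit further progress. An exact reduction from DNF minimization shows that the problem is NP-hard and that ratio $(\log N)^{1-\epsilon}$ is quasi-NP-hard. A reduction with an exponential gap shows that lowering the order of the exponent in either running time would give $n^{o(k)}$-time algorithms for $k$-CLIQUE. Finally, we prove that it is NP-hard to PAC learn an OR of two thresholds over the Boolean cube by an OR of any constant number of thresholds, even with membership queries.

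## 1 Introduction

How many linear inequalities does it take to describe a given set of vertices of the cube? The extremal version of this question goes back to Jeroslow [15]. The quantity itself arises in integer programming, in the theory of voting games and in symmetric cryptanalysis, where it is computed by methods that have no efficiency guarantee (see [4]). Up to complementation, it is the least number of threshold gates whose OR equals a given Boolean function $f$. We denote it by $\texttt{Thr-size}(f)$.

Feldman [12] proved two hardness results for DNF formulae, one for minimization from a truth table (TT-MinDNF) and one for proper learning with membership queries (MQs). His second result allows OR-of-thresholds hypotheses, whereas the first concerns terms only. This suggests the problem TT-MinThr: given the $N=2^d$ values of $f$, find a smallest OR-of-thresholds formula for $f$. To our knowledge its approximability has not been studied.

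Neither half of the theory of TT-MinDNF carries over directly. One threshold can replace exponentially many terms, so instances that are hard for DNF may become easy. On the other hand, there are $2^{\Theta(d^2)}$ thresholds [23] and only $3^d$ terms, so the greedy covering algorithm takes time $N^{\Theta(\log N)}$. We know of no earlier polynomial-time guarantee better than $N^{1-o(1)}$. Our main result shows that almost all of this search can be avoided.

**Theorem 1.1** *For every fixed $0<\epsilon\le 1/2$, TT-MinThr can be approximated within $O(N^\epsilon)$ in deterministic time $N^{O(\log(1/\epsilon))}$. It can be approximated within $\ln N+2$ in randomized time $N^{O(\log\log N)}$. Both statements also hold for partial truth tables.*

The second ratio is nearly the best possible, even in quasi-polynomial time.

**Theorem 1.2** *TT-MinThr is NP-hard to approximate within $d^\gamma$ for some constant $\gamma>0$. Unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(2^{\mathrm{polylog}(n)})$, it cannot be approximated within $d^{1-\epsilon}$ in randomized time $2^{\mathrm{polylog}(N)}$ for any $\epsilon>0$.*

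Both running times in Theorem 1.1 correspond to exhaustive search for cliques.

**Theorem 1.3** *There are a constant $c>0$ and a deterministic algorithm with the following property. Given an $n$-vertex graph $G$ and $k\ge2$, it outputs in time $2^{O(d)}$ a number $s$ and the truth table of a function $F$ on $d=O(k\log n/\log k+k^6)$ variables. If $G$ has a $k$-clique then $\texttt{Thr-size}(F)\le s$, and otherwise $\texttt{Thr-size}(F)>N^{c/k^3}s$.*

Thus ratio $N^\epsilon$ in time $N^{o(\log(1/\epsilon))}$ would put $k$-CLIQUE in time $n^{o(k)}$. Any ratio $N^{o(1)}$ in polynomial time would put it in time $n^{O(k/\log k)}$. For TT-MinDNF, in contrast, a logarithmic ratio is available in polynomial time.

Thresholds also differ from terms when the function is accessed by queries. DNF formulae with $O(\log n)$ terms are learnable by DNF formulae with MQs [7], and the hard targets in [12] have polynomially many terms. With thresholds, two gates are already hard.

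**Theorem 1.4** *(informal) Unless $\mathsf{NP}=\mathsf{RP}$, an OR of two thresholds over $\{0,1\}^n$ cannot be PAC learned in polynomial time by an OR of any constant number of thresholds, even with membership queries.*

### 1.1 Relation to Other Work

Inapproximability of TT-MinDNF was established by Feldman [12] and by Allender *et al.* [3], and Khot and Saket raised the factor to $d^{1-\epsilon}$ [16]. The factors in Theorem 1.2 come from these works. Our contribution there is a reduction that preserves the optimum exactly and increases $d$ by a constant factor, so any better bound for TT-MinDNF will transfer as well. Hirahara *et al.* [14] proved NP-hardness for another extension of TT-MinDNF, in which subcubes are replaced by affine subspaces.

Chvátal and Hammer [9] showed that minimizing the number of inequalities is NP-hard when the function is specified by a graph. The dimension of their instances is polynomial in the input length, so the result does not apply to truth tables. Averkov *et al.* [4] solve the covering formulation exactly by column generation. Our second algorithm is an approximation scheme for the step that selects a column.

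An $n^{\Omega(k)}$ lower bound for $k$-CLIQUE has traditionally been derived from the Exponential Time Hypothesis, which is now reported to be false (see [22]). We therefore state Theorem 1.3 as a reduction and assume nothing about the true complexity of $k$-CLIQUE.

Without MQs, hardness of properly learning two halfspaces is due to Blum and Rivest [6]. It was extended to any constant number of halfspaces in the hypothesis by Alekhnovich *et al.* [2], and to weak learning by Khot and Saket [17]. Queries at arbitrary points of $\mathbb R^n$ do help in learning intersections of halfspaces [19]. Over the cube, Aizenstein *et al.* [1] ruled out proper exact learning of unions of $k\ge3$ halfspaces assuming $\mathsf{NP}\neq\mathsf{coNP}$. Hardness in that model does not imply hardness of PAC learning with MQs.

### 1.2 Outline and Organization

Section 3 shows that one integer coordinate can be simulated by $O(d)$ Boolean ones, and derives Theorem 1.2. The averaging arguments used there and later are of the kind introduced by Elgot [11] and Chow [8].

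Section 4 contains the algorithms. The first rests on a centerpoint theorem with small denominators: every subset of the cube has a deep point that is an average of few of its elements. This lies between the classical theorems for integer centerpoints and for real ones (see [5]). The second combines $\epsilon$-net sampling [13] with Chow's observation [8] that a set cut off by a halfspace is determined by its size and its sum. Onn and Sturmfels [24] used the same observation to count such sets in the integer orthant.

Section 5 proves Theorem 1.3 by storing a clique in the order of the weights of a single gate. Permutations are a familiar source of logarithmic factors in exponents [20]. The new difficulties are to test them with constraints of bounded entries and to obtain an exponential gap.

Section 6 proves Theorem 1.4. As in [2, 6] we reduce from coloring, and as in [12] we extend the sample to the whole cube without knowing a coloring. Our extension costs no additional gates.

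## 2 Preliminaries

A *halfspace* is a set $\{x: w\cdot x\ge\theta\}$, where $w=0$ is allowed, and a *gate* is its indicator on the cube. For disjoint finite sets $P,Z\subseteq\mathbb R^d$, a halfspace is *valid* if it misses $Z$. We write $\texttt{size}(P,Z)$ for the least number of valid halfspaces that cover $P$, or $\infty$ if there is no cover. For a partial function $f:\{0,1\}^d\to\{0,1,*\}$ let
$$\texttt{Thr-size}(f)=\texttt{size}(f^{-1}(1),f^{-1}(0)).$$
The corresponding minimization problem is PTT-MinThr. The least number of terms in a DNF formula for $f$ is $\texttt{DNF-size}(f)$. Our algorithms output formulae, while our hardness results apply even to estimating the size.

We assume $d\ge2$, write $|y|$ for Hamming weight, and use $\log$ for the logarithm to base 2. We use three elementary facts.

* A halfspace and its complement are convex. Hence if $a_1+\dots+a_j=b_1+\dots+b_j$ and a halfspace contains every $a_i$, then it contains some $b_i$.
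* The AND of a gate and a term is a gate: subtract from $w\cdot x$ a large multiple of the number of falsified literals.
* A valid halfspace containing a finite set $A$ exists exactly when the linear program $w\cdot a\ge\theta$ $(a\in A)$, $w\cdot z\le\theta-1$ $(z\in Z)$ is feasible. We denote by $\texttt{sep}(A)$ the polynomial-time procedure that returns such a halfspace if there is one.

### 2.1 Learning Model

A learner for a target $f$ on $\{0,1\}^n$ receives an accuracy parameter $\epsilon$ and labeled examples drawn from an arbitrary unknown distribution. It may also query $f$ at any point of $\{0,1\}^n$. It *learns two thresholds by $g$ thresholds* if, whenever $\texttt{Thr-size}(f)\le2$, it runs in time $\mathrm{poly}(n,1/\epsilon)$ and with probability at least $3/4$ outputs an OR of at most $g$ gates whose error is at most $\epsilon$.

## 3 Hypercube Reductions

### 3.1 From an Integer Coordinate to Boolean Coordinates

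We encode an integer in unary. A gate may give different weights to the bits of the encoding, but the next lemma shows that this does not help.

**Lemma 3.1** *Let $P\subseteq\{0,1\}^d\times\{0\}$ and $Z\subseteq\{0,1\}^d\times\{-d,\dots,d\}$ be disjoint. Let $m=5d$, define $\phi(x,y)=(x,|y|-m)$ on $\{0,1\}^d\times\{0,1\}^{2m}$, and let $s'=\texttt{size}(\phi^{-1}(P),\phi^{-1}(Z))$. Then $s'\le\texttt{size}(P,Z)$, with equality if $s'\le2^d$.*

**Proof:** The inequality holds because $\phi$ is affine. For the converse, take a cover by $s'\le2^d$ valid gates and let $M=\{y:|y|=m\}$. Call $x$ *heavy* for a gate if the gate accepts $(x,y)$ for at least $2^{-d}|M|$ strings $y\in M$. If $(x,0)\in P$ then $x$ is heavy for some gate. It therefore suffices to replace each gate by a halfspace that misses $Z$ and contains $(x,0)$ for all heavy $x$.

Fix a gate $w\cdot x+u\cdot y\ge\theta$. By symmetry assume $u_1\ge\dots\ge u_{2m}$. Put
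$$S_j=\sum_{i\le j}u_i,\qquad \gamma=u_m,\qquad c=S_{m-d}+S_{m+d}-S_m .$$
We claim that the halfspace $H=\{(x,\tau):w\cdot x+c+\gamma\tau\ge\theta\}$ is as required.

Exactly $a_j=\binom mj^2$ strings of $M$ have $j$ ones in their second half. For $j<2d$ we have $a_{j+1}/a_j=\left(\frac{m-j}{j+1}\right)^2>2$, and so
$$\sum_{j<d}a_j<a_d<2^{-d}a_{2d}\le2^{-d}|M|.$$
Hence for heavy $x$ the gate accepts some $(x,y)$ in which $y\in M$ has $j\ge d$ ones in its second half. For this string $u\cdot y\le S_{m-j}+S_{m+j}-S_m\le c$, since the middle expression does not increase with $j$. Thus $(x,0)\in H$.

Next, $T_j=S_j-\gamma j$ is nondecreasing for $j\le m$ and nonincreasing for $j\ge m$. For $|\tau|\le d$ this gives
$$T_{m+\tau}\ge\min(T_{m-d},T_{m+d})\ge T_{m-d}+T_{m+d}-T_m,$$
that is, $S_{m+\tau}\ge c+\gamma\tau$. If $(z,\tau)\in Z$ then the gate rejects $(z,1^{m+\tau}0^{m-\tau})$. So $w\cdot z+c+\gamma\tau\le w\cdot z+S_{m+\tau}<\theta$, and $(z,\tau)\notin H$. □

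### 3.2 From TT-MinDNF to TT-MinThr

**Theorem 3.2** *Let $f:\{0,1\}^d\to\{0,1\}$, and for $y\in\{0,1\}^{10d}$ let $F(x,y)=f(x)\wedge[\,|y|\ge5d\,]$. Then $\texttt{Thr-size}(F)=\texttt{DNF-size}(f)$.*

**Proof:** The AND of a term of $f$ with $[\,|y|\ge5d\,]$ is a gate, so $\texttt{Thr-size}(F)\le\texttt{DNF-size}(f)\le2^d$. Let
$$P=f^{-1}(1)\times\{0\},\qquad Z=\left(\{0,1\}^d\times\{-1\}\right)\cup\left(f^{-1}(0)\times\{d\}\right).$$
The function $F$ equals 1 on $\phi^{-1}(P)$ and 0 on $\phi^{-1}(Z)$. Lemma 3.1 therefore gives $\texttt{size}(P,Z)\le\texttt{Thr-size}(F)$.

Let $H$ be a valid halfspace that meets $P$, let $X=\{x:(x,0)\in H\cap P\}$, and let $z$ be a point of the smallest subcube containing $X$. Choose $x^0,\dots,x^d\in X$ with $x^i_i=z_i$ for $1\le i\le d$. The vector $x^0+\dots+x^d-z$ has entries in $\{0,\dots,d\}$, so it is a sum of $d$ points $z^1,\dots,z^d$ of the cube. Then
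$$\sum_{i=0}^d(x^i,0)=(z,d)+\sum_{j=1}^d(z^j,-1).$$
Since $H$ contains no $(z^j,-1)$, it contains $(z,d)$, and hence $f(z)=1$. So each halfspace in a cover of $P$ can be replaced by a term that implies $f$. This proves $\texttt{DNF-size}(f)\le\texttt{size}(P,Z)$. □

We combine this with the known results for DNF.

**Theorem 3.3 ([12, 16])** *For some $\gamma_0>0$, approximating TT-MinDNF within $d^{\gamma_0}$ is NP-hard. For every $\epsilon>0$, SAT reduces in time $2^{\mathrm{polylog}(n)}$ to approximating TT-MinDNF within $d^{1-\epsilon}$.*

The truth table of $F$ has length $N^{11}$, so ratio $r(d)$ for TT-MinThr gives ratio $r(11d)$ for TT-MinDNF. Theorem 1.2 follows, with any $\gamma<\gamma_0$.

### 3.3 From PTT-MinThr to TT-MinThr

The replication by parity used in [12] also works for thresholds.

**Lemma 3.4** *Let $f$ be a partial function on $d$ variables with $\texttt{Thr-size}(f)=s$. For $y\in\{0,1\}^{d+1}$ let $F(x,y)=1$ if $f(x)=*$, or if $f(x)=1$ and $|y|$ is odd. Let $F(x,y)=0$ otherwise. Then $2^ds\le\texttt{Thr-size}(F)\le2^d(s+1)$.*

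**Proof:** For the upper bound, take the AND of each gate for $f$ with each of the $2^d$ terms that fix $y$ to an odd string. Add one term for each point of $f^{-1}(*)$.

For the lower bound, suppose that a valid gate $w\cdot x+u\cdot y\ge\theta$ accepts $(x,y)$ with $f(x)=1$. Then it rejects $(x,y')$ for every neighbor $y'$ of $y$, so $y$ is the unique maximizer of $u\cdot y$ on the cube. Each gate therefore serves at most one $y$ in this way. The gates serving a fixed odd $y$ restrict to a formula consistent with $f$, so there are at least $s$ of them. □

## 4 Approximation Algorithms

Fix a partial function $f$ with $Z=f^{-1}(0)$ and $s=\texttt{Thr-size}(f)\ge1$. Both algorithms cover $f^{-1}(1)$ greedily. If $U$ is the set of points not yet covered, then some valid gate accepts at least $|U|/s$ of them. Suppose that we always find one that accepts at least $|U|/(\alpha s)$. After $r\ge1$ rounds fewer than $Ne^{-r/(\alpha s)}$ points remain, so the number of gates used is at most
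$$\lceil\alpha s\ln N\rceil. \tag{1}$$

### 4.1 Centerpoints with Small Denominators

**Lemma 4.1** *Let $S\subseteq\{0,1\}^d$ be nonempty, let $t\ge1$ be an integer, and let $\alpha_t=t(t+1)^{d/t}$. There is an average $p$ of at most $t$ points of $S$, with repetitions allowed, such that every halfspace containing $p$ contains at least $|S|/\alpha_t$ points of $S$.*

**Proof:** Let $X_1,X_2,\dots$ be independent and uniform in $S$, and put
$$q_j=\max_v\mathbf{Pr}[X_1+\dots+X_j=v].$$
Then $q_0=1$. Also $q_t\ge(t+1)^{-d}$, because a sum of $t$ points lies in $\{0,\dots,t\}^d$. Hence $q_j/q_{j-1}\ge(t+1)^{-d/t}$ for some $1\le j\le t$. Let $v$ attain $q_j$ and set $p=v/j$.

Let $H$ be a halfspace containing $p$. If $X_1+\dots+X_j=v$ then some $X_i$ lies in $H$. Given the value of $X_i$, the other $j-1$ points complete the sum to $v$ with probability at most $q_{j-1}$. Therefore
$$q_j\le j\cdot\frac{|S\cap H|}{|S|}\cdot q_{j-1},$$
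which gives the claim. □

**Theorem 4.2** *For every integer $t\ge1$, PTT-MinThr can be approximated within $\alpha_t\ln N+1$ in deterministic time $(t+1)^d\,\mathrm{poly}(N,t)$.*

**Proof:** Run $\texttt{sep}(\{v/j\})$ for all $1\le j\le t$ and $v\in\{0,\dots,j\}^d$. Then run the greedy algorithm on the resulting list of valid gates.

In any round, let $H^*$ be a valid halfspace for which $S=U\cap H^*$ has at least $|U|/s$ points, and let $p$ be the point given by Lemma 4.1. Since $p\in H^*$, the call $\texttt{sep}(\{p\})$ returned a halfspace. Whichever one it returned contains at least $|S|/\alpha_t$ points of $S$. Now apply (1). □

We have $\alpha_t=tN^{\log(t+1)/t}$. Choosing $t=O(\epsilon^{-1}\log(1/\epsilon))$ with $\log(t+1)/t\le\epsilon/2$ proves the first part of Theorem 1.1. Choosing $t=\lceil d\log d\rceil$ gives ratio $O(d^2\log d)$ in deterministic time $N^{O(\log\log N)}$.

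### 4.2 An Approximation Scheme for the Greedy Step

A *trace* of a set $Y$ is a set $Y\cap H$, where $H$ is a halfspace. On the cube, the number of small traces has a bound that does not depend on $|Y|$.

**Lemma 4.3 (cf. [8, 24])** *A set $Y\subseteq\{0,1\}^d$ has at most $(k+1)^{d+1}$ traces of size at most $k$. They can be listed in time $(k+1)^{d+1}\mathrm{poly}(N)$.*

**Proof:** Suppose that $A=Y\cap H$, and that a different set $A'\subseteq Y$ has the same size and the same sum. Then $A\setminus A'$ and $A'\setminus A$ are nonempty and have the same centroid. This is impossible, since the first set lies in $H$ and the second in its complement. So a trace is determined by its size and its sum, which gives the bound.

To list the traces, insert the points of $Y$ one at a time. A trace of size at most $k$ of the enlarged set restricts to such a trace of the previous set. It thus suffices to test the two extensions of each listed trace by linear programming. The bound applies to every intermediate list. □

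In particular, there are at most $M=(N+1)^{d+1}$ distinct gates.

**Theorem 4.4** *Given a nonempty $U\subseteq f^{-1}(1)$ and $0<\epsilon<1$, one can find in time $(d/\epsilon)^{O(d)}$, with probability at least $1-N^{-2}$, a valid gate that accepts at least $1-\epsilon$ times as many points of $U$ as any other valid gate.*

**Proof:** Let $\lambda=\lceil\epsilon^{-1}\ln(4M)\rceil=O(d^2/\epsilon)$. For each $\rho\in\{1,1/2,\dots,2^{-d}\}$, repeat the following $2d$ times.

1. Form $Y$ by keeping each point of $U$ independently with probability $\rho$.
2. List the traces $A$ of $Y$ of size at most $8\lambda$, and run $\texttt{sep}(A)$ on each.

Output the best gate found, or a gate accepting a single point of $U$ if that is better. Lemma 4.3 bounds the running time.

Let $H^*$ be an optimal valid halfspace and $S=U\cap H^*$. Consider the largest $\rho$ in the list with $\rho|S|\le2\lambda$. By Markov's inequality, the trace $A=Y\cap S$ has size at most $8\lambda$ with probability at least $3/4$.

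Call a gate *poor* if it rejects more than $\epsilon|S|$ points of $S$. If $\rho=1$ then $A=S$, and no poor gate accepts all of $A$. Otherwise $\rho|S|>\lambda$, and a fixed poor gate accepts all of $A$ with probability at most
$$(1-\rho)^{\epsilon|S|}\le e^{-\epsilon\lambda}\le 1/(4M).$$
So with probability at least $1/2$, the trace $A$ is listed and no poor gate accepts all of it. The call $\texttt{sep}(A)$ succeeds because $A\subseteq H^*$, and it then returns a gate that is not poor. All $2d$ repetitions fail with probability at most $N^{-2}$. □

Use this procedure in every round with $\epsilon=1/(d+1)$. There are at most $N$ rounds, so all of them succeed with probability at least $1-1/N$. In that case (1) holds with $\alpha=1+1/d$, and the formula has at most $\lceil s(\ln N+\ln2)\rceil\le s(\ln N+2)$ gates. This completes the proof of Theorem 1.1.

## 5 Reducing from CLIQUE

We now prove Theorem 1.3. We may assume that $G$ has an edge. Set
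$$q=8k,\qquad B=\max\{4\lceil\log_qn\rceil+4,\ C_0q^5\},\qquad D=qB,$$
where $C_0$ is a sufficiently large absolute integer constant. We regard vectors in $\mathbb R^D$ as matrices with $B$ rows and $q$ columns.

### 5.1 Packing a Clique into a Weight Vector

Identify $\{1,\dots,q\}$ with $\mathbb Z_q$. A *shift* of a word in $\mathbb Z_q^B$ adds the same element to all of its symbols. Assign words $C(v)\in\mathbb Z_q^B$ to the vertices so that, for $u\ne v$, the word $C(u)$ is at Hamming distance more than $B/2$ from every shift of $C(v)$. This can be done greedily, since each choice excludes at most $q2^Bq^{B/2}\le q^{3B/4+1}$ words and $q^{B/4-1}\ge n$.

Let $\mathcal C_v$ be the set of words within distance $B/8$ of a shift of $C(v)$. Words from different sets $\mathcal C_u,\mathcal C_v$ are at distance more than $B/4$.

Let $W$ be the set of matrices in which every row is a permutation of $(1/q,2/q,\dots,1)$ with arbitrary signs. The *rank* of an entry $w_{b,a}$ is $q|w_{b,a}|$, and the ranks in column $a$ form a word $\mathrm{col}_a(w)$. For $1\le a<a'\le k$ let
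$$W_{a,a'}=\{w\in W:\ \mathrm{col}_a(w)\in\mathcal C_u\text{ and }\mathrm{col}_{a'}(w)\in\mathcal C_v\text{ for some adjacent }u,v\}.$$
These sets are closed under changes of sign.

**Lemma 5.1** *Each $W_{a,a'}$ is nonempty. If $G$ has a $k$-clique then the sets $W_{a,a'}$ have a common element. Otherwise, for every $w\in W$ there are $a<a'\le k$ such that every $w'\in W_{a,a'}$ has more than $B/8$ rows in which its rank in column $a$ or $a'$ differs from that of $w$.*

**Proof:** Given any vertices $v_1,\dots,v_k$, fill in the ranks of the first $k$ columns in order. On average, a shift of $C(v_a)$ repeats a rank already used in its row in $(a-1)B/q\le B/8$ rows. Put a shift with at most that many repetitions in column $a$, and replace the repeated ranks by unused ones. Complete the rows arbitrarily. The result satisfies $\mathrm{col}_a(w)\in\mathcal C_{v_a}$ for all $a\le k$, which proves the first two statements.

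Now suppose that there is no $k$-clique. If one of the first $k$ columns of $w$ is at distance more than $B/8$ from every $\mathcal C_v$, take any pair that includes it. Otherwise column $a$ is within distance $B/8$ of a unique $\mathcal C_{v_a}$, and we take a pair for which $v_a$ and $v_{a'}$ are not adjacent. □

Let $\Gamma=\{0,\pm\frac14,\pm\frac12,\pm\frac34,\pm1\}^D$. For $z\in\Gamma$ define
$$h(z)=\min_{a<a'\le k}\ \max_{w\in W_{a,a'}}w\cdot z\ \in[0,D].$$
Each maximum can be computed by enumerating the two columns of ranks and completing every row by sorting. So $h$ can be tabulated in time $2^{O(D)}$.

The quantities $\Lambda=\sum_i\ln\cosh w_i$ and $\mu=\sum_iw_i\tanh w_i$ are the same for all $w\in W$, and $D/10\le\mu\le D$. Fix an integer $\theta$ with $\mu-3\sqrt D\le\theta\le\mu-2\sqrt D$, so that $0\le\theta\le D$. Our instance is
$$P=\{\pm1\}^D\times\{0\},\qquad Z=\{(z,\tau)\in\Gamma\times\mathbb Z:\ h(z)-\theta<\tau\le2D\}.$$
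These sets are disjoint, because $h(x)=\sum_i|w_i|\ge\theta$ for $x\in\{\pm1\}^D$.

### 5.2 The Gap

**Lemma 5.2** *If $G$ has a $k$-clique then $\texttt{size}(P,Z)\le\exp(\theta-\Lambda+6\sqrt D)$.*

**Proof:** Let $w$ lie in every $W_{a,a'}$. Then $w\cdot z\le h(z)$ on $\Gamma$, so the halfspace $w\cdot x-\tau\ge\theta$ is valid.

Consider the product distribution on $\{\pm1\}^D$ that gives $x$ probability $2^{-D}e^{w\cdot x-\Lambda}$. Under it, $w\cdot x$ has mean $\mu$ and variance at most $D$. By Chebyshev's inequality, $\theta\le w\cdot x\le\theta+5\sqrt D$ with probability at least $3/4$. Hence the halfspace contains a fraction $\rho\ge\frac34\exp(\Lambda-\theta-5\sqrt D)$ of $P$.

If we change the signs of $w$ at random, the halfspace remains valid and contains each fixed point of $P$ with probability $\rho$. Since $2^De^{-D}<1$, some $\lceil D/\rho\rceil$ such halfspaces cover $P$. This is within the stated bound, as $D$ is large. □

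**Lemma 5.3** *If $G$ has no $k$-clique then $\texttt{size}(P,Z)\ge\exp\left(\theta-\Lambda-1+\frac{B}{3200q^2}\right)$.*

**Proof:** Let $g(x)-\gamma\tau\ge0$ be a valid halfspace, with $g$ affine, that meets $P$ in a nonempty set $S\times\{0\}$. We show that $2^D/|S|$ is at least the stated bound.

For $x\in S$ we have $(x,2D)\in Z$. So $\gamma>0$, and we may take $\gamma=1$. Validity at $\tau=\lfloor h(z)-\theta\rfloor+1$ gives
$$g(z)<h(z)-\theta+1\qquad\text{for all }z\in\Gamma. \tag{2}$$
Let $p$ be the centroid of $S$, so that $g(p)\ge0$. Choose $w\in W$ with the same signs as $p$ and with ranks that increase with $|p_{b,a}|$ in each row $b$, breaking ties arbitrarily. Put $\Delta=\sum_i(p_i-\tanh w_i)^2$.

*An entropy bound.* Let $I(t)=\frac12[(1+t)\ln(1+t)+(1-t)\ln(1-t)]$. Subadditivity of entropy gives $\ln(2^D/|S|)\ge\sum_iI(p_i)$. We have $I''\ge1$, $I'(\tanh y)=y$ and $I(\tanh y)=y\tanh y-\ln\cosh y$. Expanding $I$ around $\tanh w_i$ yields
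$$\ln(2^D/|S|)\ge w\cdot p-\Lambda+\Delta/2. \tag{3}$$

*Decomposing $p$.* We use level sets, as in the Lovász extension [21]. For a row $b$ and $1\le j\le q+1$, let $z^{b,j}\in\{0,\pm1\}^q$ carry the sign of $w_{b,a}$ at the positions $a$ of rank at least $j$, and zero elsewhere. Let $t_1\le\dots\le t_q$ be the absolute values in row $b$ of $p$, and put $t_0=0$, $t_{q+1}=1$ and $\lambda_{b,j}=t_j-t_{j-1}$. Then $p_b=\sum_j\lambda_{b,j}z^{b,j}$ is a convex combination.

Let $K$ be the set of matrices in which each row $b$ is a convex combination of the $z^{b,j}$. Thus $p\in K$, and the vertices of $K$ lie in $\Gamma$.

For every $w'\in W$ we have $w'_b\cdot z^{b,j}\le w_b\cdot z^{b,j}$. Equality requires the two rows to have the same set of positions of rank at least $j$. When equality fails, the difference is at least $1/q$. In particular, $h(z)\le w\cdot z$ on $K\cap\Gamma$. By (2), the affine function
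$$\psi(z)=g(z)-w\cdot z+\theta-1$$
is negative at the vertices of $K$, and hence on all of $K$. Since $g(p)\ge0$, inequality (3) gives
$$\ln(2^D/|S|)\ge\theta-\Lambda-1-\psi(p)+\Delta/2. \tag{4}$$
Both $-\psi(p)$ and $\Delta/2$ are nonnegative. It remains to show that one of them is at least $B/(3200q^2)$.

Let $\eta=1/(5q)$, and call row $b$ *good* if $\lambda_{b,j}\ge\eta$ for all $j$. Consecutive numbers in the sequence $0,\tanh(1/q),\dots,\tanh(1),1$ differ by at least $2/(5q)$. So a row that is not good has an entry with $|p_i-\tanh w_i|>1/(10q)$. If there are more than $B/16$ such rows then $\Delta/2\ge B/(3200q^2)$, and we are done.

*Using the missing clique.* Otherwise, take the pair $a,a'$ that Lemma 5.1 gives for $w$, and define $z^*\in K\cap\Gamma$ as follows. In a good row $b$, where $w$ has ranks $j$ and $j'$ in columns $a$ and $a'$, let
$$z^*_b=\tfrac14\left(z^{b,j}+z^{b,j+1}+z^{b,j'}+z^{b,j'+1}\right).$$
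In any other row, let $z^*_b$ be a vector $z^{b,j}$ with $\lambda_{b,j}\ge1/(q+1)\ge\eta$. Every vector used has coefficient at least $\eta$ in its row of $p$. Therefore $p=\eta z^*+(1-\eta)p'$ for some $p'\in K$.

Let $w'\in W_{a,a'}$. In more than $B/16$ good rows, its rank in column $a$ or $a'$ differs from that of $w$. In such a row $w'_b$ cannot attain equality on all four vectors, since equality on $z^{b,j}$ and $z^{b,j+1}$ forces rank $j$ in column $a$, and likewise for $a'$. So each such row loses at least $1/(4q)$, and
$$h(z^*)\le w\cdot z^*-B/(64q).$$
By (2), $\psi(z^*)<-B/(64q)$. Hence $-\psi(p)>\eta B/(64q)=B/(320q^2)$, and (4) completes the proof. □

### 5.3 Obtaining a Truth Table

Replace each of the first $D$ coordinates by eight bits, where a group with $j$ ones represents $(j-4)/4$. Replace every point of $P$ and $Z$ by all of its representations. The size cannot increase, because decoding is affine. It cannot decrease either. Indeed, the affine map that replaces $z_i$ by eight copies of $(z_i+1)/2$ sends each point of $P$ to its unique representation and each point of $Z$ to the centroid of its representations. So it pulls a valid cover back to a valid cover.

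Now apply Lemma 3.1 in dimension $8D$. It gives a partial function on $88D$ variables whose size lies between $\min\{\texttt{size}(P,Z),2^{8D}\}$ and $\texttt{size}(P,Z)$. The bound in Lemma 5.3 is less than $2^{8D}$, so the bounds of Lemmas 5.2 and 5.3 both hold for this function.

Lemma 3.4 then gives a total function $F$ on $d=176D+1$ variables, losing at most a factor of 2 in the gap. For large $C_0$ the remaining gap is at least
$$\tfrac12\exp\left(\frac{D}{3200q^3}-6\sqrt D-1\right)\ge 2\exp\left(\frac{D}{6400q^3}\right).$$
We output as $s$ an upper estimate, correct within a factor of 2, of the resulting bound for graphs with a clique. All steps take time $2^{O(D)}$, which proves Theorem 1.3. □

**Corollary 5.4** *The following implications hold for TT-MinThr. In the first two, constant factors may depend on $\epsilon$ and $k$.*

1. *If ratio $O(N^\epsilon)$ is achievable in time $N^{o(\log(1/\epsilon))}$ as $\epsilon\to0$, then $k$-CLIQUE is solvable in time $n^{o(k)}$ as $k\to\infty$.*
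2. *If ratio $N^{o(1)}$ is achievable in polynomial time, then $k$-CLIQUE is solvable in time $n^{O(k/\log k)}$.*
3. *If ratio $\mathrm{polylog}(N)$ is achievable in time $N^{o(\log\log N)}$, then $k$-CLIQUE with $k=\lfloor(\log n)^{1/6}\rfloor$ is solvable in time $n^{o(k)}$.*

**Proof:** In each case $d=\Theta(k\log n/\log k)$ for large $n$. This gives the second statement, and also the first on taking $\epsilon=c/(2k^3)$. In the third, $\log d=\Theta(\log k)$ and the gap $2^{cd/k^3}$ exceeds every polynomial in $d$. □

## 6 Hardness of Proper PAC Learning with Membership Queries

**Theorem 6.1 (subsumes Th. 1.4)** *If two thresholds can be learned by $g$ thresholds with MQs for some constant $g$, then $\mathsf{NP}=\mathsf{RP}$. There is a constant $\gamma>0$ such that, if they can be so learned for $g=2^{(\log n)^\gamma}$, then $\mathsf{NP}\subseteq\mathsf{BPTIME}(2^{\mathrm{polylog}(n)})$.*

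We construct a sample whose affine hull contains no other point of the cube. All points outside the hull can then be classified by one linear form that is shared by the gates.

### 6.1 From Coloring to Learning

Let $G=(V,E)$ be a $k$-uniform hypergraph, for a constant $k\ge2$. Its chromatic number $\chi(G)$ is the least number of colors in a vertex coloring with no monochromatic edge.

Our coordinates are the pairs $(v,\pi)$, where $v\in V$ and $\pi$ maps the edges containing $v$ to $\{1,\dots,k\}$, taking the value 1 on all but at most two of them. The number $n$ of coordinates is polynomial in $|V|$. Let $r_v$ be the indicator vector of the coordinates $(v,\pi)$. Let $c_{e,j}$ be the indicator vector of the coordinates $(v,\pi)$ with $v\in e$ and $\pi(e)=j$. No $r_v$ equals any $c_{e,j}$. As with the rows and columns in the magic-square games of [25],
$$\sum_{v\in e}r_v=\sum_{j=1}^kc_{e,j}\qquad\text{for every }e\in E. \tag{5}$$
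Let $X$ be the set of all these vectors.

**Lemma 6.2** *The vectors $r_v$ together with the vectors $c_{e,j}$ for $j\ge2$ are linearly independent. The affine hull of $X$ contains no point of $\{0,1\}^n$ outside $X$.*

**Proof:** The vector $x=\sum_v\alpha_vr_v+\sum_{e,j}\beta_{e,j}c_{e,j}$ has entries
$$x_{(v,\pi)}=\alpha_v+\sum_{e\ni v}\beta_{e,\pi(e)}.$$
Suppose that $x=0$ and that all $\beta_{e,1}=0$. The constant map $\pi=1$ gives $\alpha_v=0$, and the maps that differ from it on one edge give $\beta_{e,j}=0$. This proves independence.

Now suppose that $x\in\{0,1\}^n$ and that the coefficients sum to 1. By (5), we may subtract a number from all $\beta_{e,j}$ of one edge and add it to $\alpha_v$ for all $v\in e$. This changes neither $x$ nor the sum of the coefficients. So assume that $\min_j\beta_{e,j}=0$ for every $e$.

Varying $\pi$ on one edge shows that every $\beta_{e,j}$ is 0 or 1. Call $e$ *active* if some $\beta_{e,j}=1$. No vertex lies in two active edges, since varying $\pi$ on both would give three different entries of $x$. Hence each $\alpha_v$ is itself an entry of $x$. All coefficients are therefore 0 or 1. Exactly one of them is 1, so $x\in X$. □

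By Gaussian elimination, find affine forms $\ell_1,\ell_2,\dots$ with integer coefficients whose common zero set is the affine hull of $X$. Let $R$ be an integer that exceeds every $|\ell_i|$ on the cube, and put $L=\sum_iR^i\ell_i$. On the cube $L$ takes integer values, and by Lemma 6.2 it vanishes exactly on $X$. Define
$$f_G(x)=1\iff L(x)>0\ \text{ or }\ x\in\{r_v:v\in V\}.$$
This function can be evaluated in polynomial time given $G$.

**Lemma 6.3** *We have $\texttt{Thr-size}(f_G)\le\chi(G)$. Conversely, any OR of $g$ gates that agrees with $f_G$ on $X$ yields, in polynomial time, a coloring of $G$ with $g$ colors and no monochromatic edge.*

**Proof:** Let $J$ be a color class. By Lemma 6.2 there is a linear form $\ell$ with $\ell(r_v)=1$ for $v\in J$, with $\ell(r_v)=-k$ for $v\notin J$, and with
$$\ell(c_{e,j})=\frac1k\sum_{v\in e}\ell(r_v)\qquad\text{for }j\ge2.$$
By (5) the last equation also holds for $j=1$. Its right side is negative, because $J$ contains no edge. For large $T$, the gate $TL(x)+\ell(x)\ge0$ accepts exactly the points with $L(x)>0$ and the points $r_v$ with $v\in J$. The OR of these gates over all color classes is $f_G$.

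Conversely, color $v$ by the first gate that accepts $r_v$. If an edge $e$ were monochromatic, then by (5) that gate would accept some $c_{e,j}$, where $f_G$ is 0. □

**Theorem 6.4 ([10, 18])** *Coloring a 2-colorable 3-uniform hypergraph with any constant number of colors is NP-hard. For some $\gamma_1>0$, coloring a 2-colorable 12-uniform hypergraph with $2^{(\log|V|)^{\gamma_1}}$ colors is NP-hard under quasi-polynomial-time reductions.*

**Proof of Theorem 6.1:** If $G$ is 2-colorable then $f_G$ is an OR of two gates. Run the learner on $f_G$ with the uniform distribution on $X$ and $\epsilon=1/(2|X|)$. Examples and queries can both be simulated from $G$. With probability at least $3/4$ the hypothesis agrees with $f_G$ on all of $X$, and Lemma 6.3 then gives a coloring with $g$ colors. Apply Theorem 6.4, with any $\gamma<\gamma_1$, and recall that $\mathsf{NP}\subseteq\mathsf{BPP}$ implies $\mathsf{NP}=\mathsf{RP}$. □

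## 7 Conclusions and Open Problems

Unless NP has randomized quasi-polynomial algorithms, the best ratio for TT-MinThr in time $N^{O(\log\log N)}$ lies between $(\log N)^{1-\epsilon}$ and $\ln N+2$. In polynomial time every ratio $N^\epsilon$ is achievable, and ratio $N^{o(1)}$ would require $k$-CLIQUE to be solvable in time $n^{O(k/\log k)}$.

We do not know whether the converse holds, that is, whether faster algorithms for cliques or hypercliques give faster approximations for TT-MinThr. It also remains open to derandomize Theorem 4.4, and to decide in polynomial time whether a complete truth table is an OR of two thresholds.

## References

[1] H. Aizenstein, T. Hegedüs, L. Hellerstein, and L. Pitt. Complexity theoretic hardness results for query learning. *Computational Complexity*, 7, 1998.

[2] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. *Journal of Computer and System Sciences*, 74, 2008.

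[3] E. Allender, L. Hellerstein, P. McCabe, T. Pitassi, and M. Saks. Minimizing disjunctive normal form formulas and $AC^0$ circuits given a truth table. *SIAM Journal on Computing*, 38, 2008.

[4] G. Averkov, C. Hojny, and M. Schymura. Efficient MIP techniques for computing the relaxation complexity. arXiv:2203.05224, 2022.

[5] A. Basu and T. Oertel. Centerpoints: A link between optimization and convex geometry. arXiv:1511.08609, 2015.

[6] A. Blum and R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 5, 1992.

[7] A. Blum and S. Rudich. Fast learning of $k$-term DNF formulas with queries. *Journal of Computer and System Sciences*, 51, 1995.

[8] C. K. Chow. On the characterization of threshold functions. In *Proceedings of SWCT*, 1961.

[9] V. Chvátal and P. Hammer. Aggregation of inequalities in integer programming. *Annals of Discrete Mathematics*, 1, 1977.

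[10] I. Dinur, O. Regev, and C. Smyth. The hardness of 3-uniform hypergraph coloring. *Combinatorica*, 25, 2005.

[11] C. Elgot. Truth functions realizable by single threshold organs. In *Proceedings of SWCT*, 1961.

[12] V. Feldman. Hardness of approximate two-level logic minimization and PAC learning with membership queries. *Journal of Computer and System Sciences*, 75, 2009. Also ECCC TR05-127.

[13] D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[14] S. Hirahara, I. Oliveira, and R. Santhanam. NP-hardness of minimum circuit size problem for OR-AND-MOD circuits. In *Proceedings of CCC*, 2018.

[15] R. Jeroslow. On defining sets of vertices of the hypercube by linear inequalities. *Discrete Mathematics*, 11, 1975.

[16] S. Khot and R. Saket. Hardness of minimizing and learning DNF expressions. In *Proceedings of FOCS*, 2008.

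[17] S. Khot and R. Saket. On the hardness of learning intersections of two halfspaces. *Journal of Computer and System Sciences*, 77, 2011.

[18] S. Khot and R. Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. *SIAM Journal on Computing*, 46, 2017.

[19] S. Kwek and L. Pitt. PAC learning intersections of halfspaces with membership queries. *Algorithmica*, 22, 1998.

[20] D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 47, 2018.

[21] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

[22] MIT Hardness Group, J. Brunner, E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[23] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

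[24] S. Onn and B. Sturmfels. Cutting corners. *Advances in Applied Mathematics*, 23, 1999.

[25] A. Taylor and W. Zwicker. Simple games and magic squares. *Journal of Combinatorial Theory, Series A*, 71, 1995.
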